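# Ex-Post Robust Adaptive Submodular Optimization: $m$ Objectives Need Exactly $m$ Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to select stochastic items adaptively, under a matroid constraint, so as to maximize the expected minimum of $m$ monotone submodular rewards. Earlier work on the minimum of the *expected* rewards showed that non-adaptive policies are within a constant factor of optimal. We determine both the adaptivity and the approximability of the ex-post problem, in which the worst reward is identified after the states are realized. For every fixed $m$, a polynomial-time policy that selects items in $m$ batches obtains a $(Cm)^{-m}$ fraction of the fully adaptive optimum, where $C$ is an absolute constant. The guarantee also holds for Nash welfare and every other non-negative monotone concave welfare function. It is tight in two respects, even for additive rewards. No constant fraction is possible with $m-1$ batches, and no polynomial-time policy achieves ratio $(C'\log^5 m/m)^m$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The optimal ratio is therefore $m^{-(1\pm o(1))m}$.

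## 1. Introduction

Robust submodular maximization asks for one set of items that is good for each of several reward functions $f_1,\dots,f_m$ [1, 2]. Tang and Yuan [3] introduced an adaptive version, in which picking an item reveals its random state. They maximize the *ex-ante* objective $\min_j\mathbb E[f_j]$ and show that, for $\epsilon$-nearly submodular rewards, non-adaptive policies lose a factor of at most $2/\epsilon^2$. An ex-ante guarantee, however, does not make the selected set robust. A policy that tosses a coin and then serves only $f_1$ or only $f_2$ can be optimal, although one of its rewards is always zero. Robustness of the selected set is measured by the *ex-post* objective $\mathbb E[\min_j f_j]$, which we study here.

Two special cases are well understood under a matroid constraint. Ratio $1-1/e-\delta$ is achievable for deterministic items and fixed $m$ [4], and for stochastic items and $m=1$ [5]. For $m=1$ the worst-case adaptivity gap over prefix-closed constraints is $2$ [6]. The closest result we know for the general problem is an example of Gupta, Nagarajan and Singla [7, Appendix B], in which the adaptivity gap of finding an active item of every type is exponential in the number of types. Bounded numbers of rounds have been studied for a single submodular or adaptive submodular objective [8, 9, 10]. Ex-post fairness has been studied for prophet inequalities [11], and robustness to the worst realization in [12]. To our knowledge, no constant approximation was known for our problem even for two submodular rewards.

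We make three contributions.

- **Adaptivity.** Under a matroid constraint, the gap between fully adaptive policies and $r$-batch policies is bounded by a function of $m$ if and only if $r\ge m$ (Theorems 1 and 2). In particular, the usual adaptivity gap is unbounded for $m=2$. Under general downward-closed constraints, no bounded number of batches suffices.
- **Algorithm.** We give an $m$-batch policy with ratio $(Cm)^{-m}$ for every matroid and a broad class of welfare functions (Theorem 2). It extends to nearly submodular rewards.
- **Hardness.** No polynomial-time policy, however adaptive, improves this ratio by more than a polylogarithmic factor per objective (Theorem 3).

Our proofs use several existing ideas. Separating large outcomes from small ones is standard in stochastic optimization (see, e.g., [13]). We maintain feasibility with an online form of swap rounding [4]. Lemma 6 combines a contraction argument in the style of online contention resolution [14] with a replacement step reminiscent of rematching for Nash welfare [15].

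## 2. Preliminaries and Problem Formulation

### 2.1 Submodular Functions and Matroids

A set function is *submodular* if the marginal value of an element never increases as the set grows, and *monotone* if all marginal values are non-negative. Let $\mathcal M$ be a matroid on $E$ with rank function $\mathrm{rk}$ and $\mathrm{rk}(E)\geq 1$. Write $\mathrm{rk}(A\mid Z)=\mathrm{rk}(A\cup Z)-\mathrm{rk}(Z)$. A set $A$ is *independent in $\mathcal M/Z$* if $\mathrm{rk}(A\mid Z)=|A|$.

We use two standard facts. The greedy algorithm finds a base that is a $1/2$-approximation for a non-negative monotone submodular function [16]. For bases $A,B$ and $b\in A\setminus B$, there is $a\in B\setminus A$ such that $B-a+b$ and $A-b+a$ are both bases [17].

### 2.2 Items and States

Each of the $n$ items $e\in E$ has a random state $Y_e$ in a finite set $O$. The states are independent and their distributions are known. An *outcome* is a pair $x=(e,o)$, and $p(x)=\Pr[Y_e=o]$. Write $Y_A=\{(e,Y_e):e\in A\}$. For a set $X$ of outcomes, $E(X)$ is the set of its items. We call $X$ *valid* if its items are distinct and form an independent set. The *mass of $X$ on $A\subseteq E$* is $\sum_{x\in X\cap(A\times O)}p(x)$.

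### 2.3 Reward and Welfare Functions

The rewards $f_1,\dots,f_m:2^{E\times O}\to\mathbb R_{\ge0}$ are monotone and submodular. Write $f=(f_1,\dots,f_m)$ and $f_j(x)=f_j(\{x\})$. A *welfare function* is a nondecreasing function $u:\mathbb R^m_{\ge0}\to\mathbb R_{\ge0}$ such that
$$u(\lambda z)\le\lambda u(z)\qquad\text{for all }\lambda\ge1 .$$
Examples are the minimum, the geometric mean, any order statistic, and any non-negative nondecreasing concave function. We assume $f(\emptyset)=0$, since a constant shift can be absorbed into $u$.

### 2.4 Adaptive Policies

A policy $\pi$ picks items one at a time and observes their states. It may be randomized. It is *feasible* if the picked set always satisfies the constraint, which is independence in $\mathcal M$ unless stated otherwise. Let $S(\pi)$ be the set of outcomes it observes, and define
$$\mathcal U(\pi)=\mathbb E\big[u(f(S(\pi)))\big],\qquad \mathrm{OPT}=\max_{\pi\text{ feasible}}\mathcal U(\pi).$$
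An *$r$-batch policy* picks $r$ sets in succession, choosing each from the observations made in earlier sets. A $1$-batch policy is non-adaptive.

We use the following theorem of Bradac, Singla and Zuzic [6]. For every non-negative monotone submodular $g$ on $E\times O$ and every feasible $\pi$,
$$\mathbb E[g(S(\pi))]\le2\max_{A\text{ independent}}\mathbb E[g(Y_A)].\tag{1}$$

## 3. Analysis on Adaptivity Gap

In this section $u=\min$. All our lower bounds come from one way of encoding a counting problem by additive rewards.

A *signal system* has a linearly ordered finite set $\Omega$ of *scenarios* and $m$ partitions of $\Omega$ into intervals. The $m$-th partition consists of singletons. Let $I_j(\omega)$ be the interval of the $j$-th partition that contains $\omega$. Each item has a null state $\bot$ and a list of other states, called *signals*. A signal has the form $(j,I)$, where $j$ is its *type* and $I$ is an interval of the $j$-th partition.

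A *certificate* is a scenario $\omega$ together with distinct items $e_1,\dots,e_m$ such that $(j,I_j(\omega))$ is on the list of $e_j$. Its *realization* puts these items in these states and all other items in state $\bot$. A policy *catches* the certificate if, on this realization, it picks all of $e_1,\dots,e_m$. Let $c(\pi)$ be the expected number of certificates that $\pi$ catches.

**Lemma 1.** *Given a signal system and $\delta\in(0,1)$, one can construct state distributions and additive rewards such that $|\mathcal U(\pi)-c(\pi)|\le\delta$ for every policy $\pi$. The construction takes time polynomial in the size of the system and $\log(1/\delta)$.*

*Proof:* Let $h$ be the number of item–signal pairs and put $\eta=\delta/(3h^{m+2})$. Let $\mathrm{pos}(I)\in\{1,2,\dots\}$ be the position of $I$ in its partition, and put
$$v(\omega)=\eta^{-\sum_j\mathrm{pos}(I_j(\omega))}.$$
This is nondecreasing in $\omega$. An item takes each signal $(j,I)$ on its list with probability $\eta^{\mathrm{pos}(I)}$, and is null otherwise. That signal adds $v(\max I)$ to $f_j$ and nothing to the other rewards. Null states add nothing.

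Consider a tuple of $m$ distinct items with signals $(1,I_1),\dots,(m,I_m)$. Its minimum reward is $v(\omega)$, where $\omega=\min_j\max I_j$. For each $j$ we have $\mathrm{pos}(I_j)\ge\mathrm{pos}(I_j(\omega))$, with equality for all $j$ exactly when the tuple is a certificate. So the probability of the tuple times its minimum reward equals $1$ for a certificate, and is at most $\eta$ otherwise. There are at most $h^m$ tuples.

A realization that misses some type gives reward zero. A realization with exactly one signal of each type gives a reward only if all $m$ items are picked. The other items are all null with probability at least $1-h\eta$. Hence these realizations contribute $c(\pi)$, up to an error of $h^{m+1}\eta+h^m\eta$.

On any remaining realization, the reward is at most $h$ times that of the tuple formed by a largest signal of each type, and some further signal is present. Such realizations contribute at most $h\cdot h^m\cdot h\eta$. The errors add up to at most $\delta$. $\Box$

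We will use *tree systems*. The scenarios are the leaves of a rooted tree, ordered from left to right, and a node is identified with the interval of leaves below it. Every item belongs to a node, and a certificate uses only items on the path to its leaf. A signal of an item at an internal node names a child of that node. The children of a node come in groups of $N$ *twins* with identical subtrees, and an item that can name one twin can name them all. Thus, in a uniformly random certificate, the twin indices along the path are uniform in $[N]$ and independent of each other and of all other choices.

Let $s(\pi)$ be the probability of catching a uniformly random certificate. A node is *known* if it is the root or has been named by an observed signal. A policy is *orderly* if it picks only items of known nodes.

**Lemma 2.** *In a tree system, let $\pi$ be a feasible policy that picks at most $k$ items. There is a feasible orderly policy $\pi'$ with no more batches than $\pi$ and with $s(\pi')\ge s(\pi)-k/N$.*

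*Proof:* Let $\pi'$ simulate $\pi$. When $\pi$ requests an item of an unknown node, $\pi'$ answers $\bot$ without picking it. The simulation is faithful unless some such node lies on the path of the certificate. Given the history of $\pi'$, the twin index of the first unknown node on that path is uniform. So each of the at most $k$ requests hits the path with probability at most $1/N$. $\Box$

**Theorem 1.** *The following statements hold for $u=\min$ and additive rewards.*

*(a) For every $m\ge2$, there are arbitrarily large instances with cardinality constraint $m$ on which every $(m-1)$-batch policy has utility $O(m\,n^{-1/(m-1)})\cdot\mathrm{OPT}$.*

*(b) For $m=2$, there are arbitrarily large instances with a downward-closed constraint on which every $r$-batch policy has utility $O(r/n)\cdot\mathrm{OPT}$.*

*(c) For $m=2$ and a cardinality constraint, finding the best non-adaptive solution is at least as hard to approximate as densest $k$-subgraph.*

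*Proof:* By Lemma 1 it suffices to count certificates.

(a) Take the complete $N$-ary tree of depth $m$. Each node of depth $j-1$, for $j\in[m]$, has one item, whose signals are $(j,I)$ for the children $I$ of the node. Then $n\le2N^{m-1}$. Following the signals from the root catches every certificate. An orderly policy with $m-1$ batches never picks an item of depth $m-1$, so it catches none. By Lemma 2, every $(m-1)$-batch policy has $s(\pi)\le m/N$.

(b) Let $\Omega=[N]$, with both partitions into singletons. Item $a_\omega$ has the signal $(1,\{\omega\})$, and item $b_\omega$ has the signal $(2,\{\omega\})$. The feasible sets are the subsets of the sets $\{a_1,\dots,a_\omega,b_\omega\}$. Picking $a_1,a_2,\dots$ until a signal appears, and then the matching $b_\omega$, catches all $N$ certificates.

Now run a deterministic $r$-batch policy on the all-null realization. It picks $b_\omega$ for at most one $\omega$. For any other $\omega$, the run on certificate $\omega$ agrees with this run until $a_\omega$ is picked. After that, $b_\omega$ can be added only if $a_\omega$ has the largest index among the $a$-items of its batch. So the policy catches at most $r+1$ certificates.

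(c) Let the items be the vertices of a graph and the scenarios its edges. For each edge $\omega$, give one endpoint the signal $(1,\{\omega\})$ and the other the signal $(2,\{\omega\})$. A fixed set of vertices catches exactly the edges it induces. $\Box$

## 4. Approximate Solution for Submodular Reward Functions

We now show that $m$ batches suffice for every matroid.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every matroid, all monotone submodular rewards $f_1,\dots,f_m$ and every welfare function $u$, there is a feasible $m$-batch policy $\sigma$ with*
$$\mathcal U(\sigma)\ge(Cm)^{-m}\,\mathrm{OPT}.$$
*It can be implemented with $\mathrm{poly}(m)\,(n|O|)^{O(m)}$ arithmetic operations and oracle calls to $f$, $u$ and $\mathcal M$.*

The proof has four steps. We first replace each reward by the larger of a base level and its best single outcome. We then solve a dynamic program that remembers at most one outcome per batch. Next we turn its solution into a feasible policy. Finally we compare its value with $\mathrm{OPT}$.

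Put $T=2m$, $\gamma=1/(16m)$ and $D=82m^3$. A *sample* of a set of items contains each of them independently with probability $1/T$, independently of the states.

### 4.1 Base Levels

Given numbers $\nu_1,\dots,\nu_m\ge0$, define
$$\varphi(S)=u(z_1,\dots,z_m),\qquad z_j=\max\big(\{\nu_j\}\cup\{f_j(x):x\in S\}\big).$$

**Lemma 3.** *With probability at least $1/2$, a polynomial-time procedure finds numbers $\nu_j\ge0$ and bases $G_j$, $j\in[m]$, with the following properties.*

*(i) With probability at least $1-1/(2m)$, the outcomes of a sample of $G_j$ have $f_j$-value at least $\nu_j$, even after any $m$ of them are deleted.*

*(ii) There is a monotone subadditive function $R\ge0$ on sets of outcomes such that $R(\{x\})\le m$ for all $x$, $\mathbb E[R(S(\pi))]\le D$ for all feasible $\pi$, and*
$$u(f(S))\le(1+R(S))\,\varphi(S)\qquad\text{for all }S.$$

*Proof:* Let $K=16m^2$. Let $\tau_j$ be the least $v\in\{0\}\cup\{f_j(x):x\in E\times O\}$ such that $\{x:f_j(x)>v\}$ has mass at most $K$ on every independent set. It is found by computing maximum-weight independent sets.

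Put $L_j=\{x:f_j(x)\le\tau_j\}$ and $F_j(A)=\mathbb E[f_j(Y_A\cap L_j)]$. The function $F_j$ is monotone and submodular. It is the mean of a variable in $[0,n\tau_j]$, so sampling estimates it to within $\tau_j/\mathrm{poly}(n)$. Running the greedy algorithm on these estimates gives, with probability at least $1/2$ simultaneously for all $j$, a base $G'_j$ and a number $\lambda_j\geq 0$ with
$$\lambda_j\le F_j(G_j'),\qquad\max_{A\text{ independent}}F_j(A)\le2\lambda_j+\tau_j .$$
Set $\nu_j=\max\{\tau_j,\lambda_j/K\}$.

For (i), the case $\nu_j=0$ is trivial. If $\nu_j=\tau_j>0$, the minimality of $\tau_j$ gives a base $G_j$ on which $\{x:f_j(x)\ge\tau_j\}$ has mass more than $K$. The number of such outcomes in a sample has mean at least $8m$ and variance at most its mean. By Chebyshev's inequality it exceeds $4m$ with probability at least $1-1/(2m)$.

If $\nu_j>\tau_j$, take $G_j=G_j'$ and let $Z=f_j(Y_G\cap L_j)$ for a sample $G$ of $G_j$. Submodularity gives $\mathbb EZ\ge\lambda_j/T=8m\nu_j$. Deleting one item lowers $Z$ by at most $\tau_j$, and these decrements sum to at most $Z$. The Efron–Stein inequality therefore gives $\mathrm{Var}\,Z\le\tau_j\mathbb EZ$. Hence $Z\ge4m\nu_j$ with probability at least $1-1/(2m)$. Deleting $m$ outcomes costs at most $m\nu_j$.

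For (ii), with the convention $0/0=0$, put
$$R(S)=\sum_{j=1}^m\left(\frac{f_j(S\cap L_j)}{\nu_j}+|S\setminus L_j|\right).$$
This function is monotone and subadditive, and $R(\{x\})\le m$. Subadditivity of $f_j$ gives $f_j(S)\le R(S)z_j$, so $u(f(S))\le(1+R(S))\varphi(S)$.

By (1), $\mathbb E[f_j(S(\pi)\cap L_j)]\le(4K+2)\nu_j$. An item is picked before its state is seen, so $\mathbb E|S(\pi)\setminus L_j|$ is the expected mass of the complement of $L_j$ on the picked set. This is at most $K$. Thus $\mathbb E[R(S(\pi))]\le m(5K+2)\le D$. $\Box$

From now on we assume that this procedure has succeeded.

### 4.2 A Dynamic Program

For valid $X$ with $|X|\le t\le m$, we define $V_t(X)$ by backward induction. Let $V_m(X)=\varphi(X)$. For $|X|\le t-1$, consider
$$h(A)=\mathbb E\Big[\max\big(\{V_t(X)\}\cup\{V_t(X+x):x\in Y_{A'}\}\big)\Big],\qquad A'\text{ a sample of }A .$$
This is a monotone submodular function on the items not spanned by $E(X)$. It is the expected maximum of independent variables, so it can be evaluated exactly. Let $A_t(X)$ be the greedy base of $\mathcal M/E(X)$ for $h$, and set $V_{t-1}(X)=h(A_t(X))$.

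Clearly $V_{t-1}(X)\ge V_t(X)\ge\varphi(X)$. Write $V_0=V_0(\emptyset)$.

We need one further property. Let $A$ be independent in $\mathcal M/E(X)$, and let $w:A\times O\to[0,1]$ satisfy $\sum_xp(x)w(x)\le T$. Then
$$V_{t-1}(X)\ge\gamma\sum_{x\in A\times O}p(x)\,w(x)\,V_t(X+x).\tag{2}$$
To see this, mark each outcome $x$ of a sample of $A$ independently with probability $w(x)/2$. The expected number of marks is at most $1/2$. So $x$ is the only marked outcome with probability at least $p(x)w(x)/(4T)$. This bounds $h(A)$ from below. The greedy algorithm loses a further factor of $2$, and $\gamma=1/(8T)$.

### 4.3 The Policy

Samples of different independent sets need not have an independent union. Algorithm 1 correlates the samples so that they do. It keeps the set $P$ of picked items inside a base $B$, and merges each new base into $B$ by exchanges.

> **Algorithm 1 ($\sigma$).** Start with any base $B$ and with $P=X=\emptyset$. For $t=1,\dots,2m$:
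>
> 1. Let $A=E(X)\cup A_t(X)$ if $t\le m$, and $A=G_{t-m}$ otherwise.
> 2. List the items of $A$ in a fixed order, and process each listed item $b$ as follows.
>    - If $b\in B$, its *partner* is $a=b$. Otherwise its partner is an item $a\in B\setminus A$, chosen by a fixed rule depending on $A$, $B$ and $b$, such that $B-a+b$ and $A-b+a$ are bases.
>    - If $a\notin P$, then *switch* with probability $s_t=\frac{T}{t(T-t+1)}$. A switch sets $B\leftarrow B-a+b$ and then adds $b$ to $P$ with probability $t/T$.
>    - If no switch occurs, set $A\leftarrow A-b+a$.
> 3. If $t\le m$, consider $X$ and the sets $X+x$, where $x$ is the outcome of an item added to $P$ in this iteration. Replace $X$ by the one with the largest $V_t$, breaking ties by a fixed order.

We have $s_t\le1$ because $t(T-t+1)-T=(t-1)(T-t)$. The inclusion $P\subseteq B$ always holds, so $\sigma$ is feasible. Iterations $m+1,\dots,2m$ use no observations, so their items can be picked together with those of iteration $m$. Thus $\sigma$ is an $m$-batch policy.

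**Lemma 4.** $\mathcal U(\sigma)\ge V_0/2$.

*Proof:* Let $X_t$ be the value of $X$ after iteration $t$. The *record* consists of the switch decisions made so far and the sets $X_1,X_2,\dots$ chosen so far. It determines $B$, but in general it does not determine $P$. We prove the following invariant.

*Given the record after iteration $t$, the events $\{a\in P\}$ for $a\in B\setminus E(X_t)$ are independent, and each has probability at most $t/T$.*

This holds for $t=0$. In iteration $t$, every item of the old base is a partner exactly once, and the record determines the next partner. A switch decision depends only on fresh coins and on whether its partner is in $P$. Conditioning on it therefore preserves independence.

Let $a\notin E(X_{t-1})$ be a partner that lies in $P$ with probability $q\le(t-1)/T$. Given a switch, $b$ lies in $P$ with probability $t/T$. Given no switch, $a$ lies in $P$ with probability
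$$\frac{q}{1-(1-q)s_t}\le\frac tT .$$
Indeed, for $t\ge2$ the left side is nondecreasing in $q$ and equals $t/T$ at $q=(t-1)/T$. For $t=1$ a switch always occurs.

It remains to condition on the choice in Step 3. This event says that the chosen outcome, if any, was observed, and that no other switched item was picked in a preferred state. It is an intersection of events concerning single items. For every item other than the chosen one, the corresponding event holds whenever the item is not picked. So independence is preserved, and the probabilities for these items do not increase. This proves the invariant.

Now fix the record before iteration $t$. Given everything that happened to earlier pairs in this iteration, an item $b$ whose partner is outside $E(X_{t-1})$ is newly picked with probability
$$(1-q)\,s_t\,\frac tT=\frac{1-q}{T-t+1}\ge\frac1T .$$
Using extra coins, we can therefore couple the iteration with a sample of the listed items. Under this coupling every item of the sample is newly picked, except those whose partners lie in $E(X_{t-1})$. The states of newly picked items are fresh.

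For $t\le m$, the items of $E(X_{t-1})$ are their own partners. Hence a full sample of $A_t(X_{t-1})$ is newly picked, and the conditional expectation of $V_t(X_t)$ is at least $V_{t-1}(X_{t-1})$. It follows that $\mathbb E[\varphi(X_m)]\ge V_0$.

For $t=m+j$, all but at most $m$ items of a sample of $G_j$ are newly picked. Condition on the record after iteration $m$. By Lemma 3(i) and a union bound, with probability at least $1/2$ every $f_j$ reaches $\nu_j$. In that case the welfare is at least $\varphi(X_m)$. $\Box$

### 4.4 Comparison with the Optimal Policy

Let $\pi^*$ be an optimal policy. We may assume that it is deterministic and always picks a base. Put $S=S(\pi^*)$.

Call $w:E\times O\to[0,1]$ *light* if $\sum_{x\in A\times O}p(x)w(x)\le T$ for every independent $A$. Write $w(X)=\prod_{x\in X}w(x)$.

**Lemma 5.** *For every light $w$ and $0\le t\le m$,*
$$\mathbb E\Big[(1+R(S))\sum_{X\subseteq S,\,|X|=t}w(X)V_t(X)\Big]\le(t+1)(D+m+1)\,\gamma^{-t}V_0 .$$

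*Proof:* For $X\subseteq S$, let $S_X$ be the set of outcomes observed up to and including the last member of $X$. With all sums over the $t$-element subsets of $S$, define
$$a_t=\mathbb E\sum_Xw(X)V_t(X),\quad b_t=\mathbb E\sum_Xw(X)V_t(X)R(S_X),\quad c_t=\mathbb E\sum_Xw(X)V_t(X)R(S).$$
After any history, the rest of the run is a feasible policy on unobserved items. Subadditivity and Lemma 3(ii) therefore give $c_t\le b_t+Da_t$. Also $a_0=V_0$ and $c_0\le DV_0$.

Every $(t+1)$-element subset of $S$ is uniquely of the form $X+x$, with $x$ observed after all of $X$. When $\pi^*$ picks an item $e$ after $X$, the conditional expectation of $w(x)V_{t+1}(X+x)$ is
$$g_X(e)=\sum_{x\in\{e\}\times O}p(x)w(x)V_{t+1}(X+x).$$
The items picked after $X$ are independent in $\mathcal M/E(X)$. By (2), their values $g_X(e)$ sum to at most $V_t(X)/\gamma$ on every run. Hence $a_{t+1}\le a_t/\gamma$.

To bound $b_{t+1}$, let $S'$ be the set of outcomes observed before $x$, so that $R(S_{X+x})\le R(S')+m$. Take the conditional expectation over $x$, then use $R(S')\le R(S)$, and then sum $g_X(e)$ as above. This gives $b_{t+1}\le(c_t+ma_t)/\gamma$. Consequently
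$$c_{t+1}\le\frac{c_t+(D+m)a_t}{\gamma}.$$
By induction, $a_t\le\gamma^{-t}V_0$ and $c_t\le(t+1)(D+m)\gamma^{-t}V_0$. The left side of the lemma is $a_t+c_t$. $\Box$

For each $j$, let $x_j\in S$ maximize $f_j(x)$, with ties broken by a fixed rule. These outcomes determine $\varphi(S)$. A light function need not give them much weight, because $\pi^*$ may see many outcomes of similar quality. The next lemma shows that such outcomes can be replaced afterwards. For $J\subseteq[m]$, write $X_J=\{x_j:j\notin J\}$.

**Lemma 6.** *Let $Q$ be any distribution on the possible values of $S$. There are a light function $w$ and a random set $J\subseteq[m]$, jointly distributed with $S\sim Q$, such that*

*(i) $\mathbb E_Q[w(X_J)]\ge5^{-4m}$;*

*(ii) $V_{|X_J|}(X_J)\ge\gamma^{|J|}\,Q(J\mid S)\,\varphi(S)$ for every $S$ in the support of $Q$ and every value of $J$.*

*Proof:* All probabilities in this proof refer to $S\sim Q$ and the auxiliary draws below. We decide whether $j\in J$ for $j=1,\dots,m$ in turn. We also maintain random sets of items $Z_0\subseteq Z_1\subseteq\cdots$, where $Z_0=E(\{x_1,\dots,x_m\})$ and each step adds at most one item. Suppose that $Z_{j-1}$ has been defined.

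*Contraction.* For every integer $i\ge1$ we define a deterministic set $H_{j,i}$, with $H_{0,i}=\emptyset$. Start from $H=H_{j-1,i}$. While some $B$ independent in $\mathcal M/H$ violates
$$\mathbb E\big[\mathrm{rk}(B\mid H\cup Z_{j-1})\big]\ge(1-2^{-i})|B|,\tag{3}$$
add $B$ to $H$. Let $H_{j,i}$ be the final set. For $B$ independent in $\mathcal M/H$ we have
$$|B|-\mathrm{rk}(B\mid H\cup Z)=\mathrm{rk}(Z\mid H)-\mathrm{rk}(Z\mid H\cup B).$$
So each addition lowers $\mathbb E[\mathrm{rk}(Z_{j-1}\mid H)]$ by more than $2^{-i}|B|$. This non-negative quantity starts at no more than $m$, and grows by at most $1$ when $j$ increases. Hence $|H_{j,i}|\le2^{i+1}m$ for all $j$.

*Candidate replacements.* Let $\mu_{j,i}$ be the least $v\in\{-1\}\cup\{f_j(x):x\in E\times O\}$ such that $\{x:f_j(x)>v\}$ has mass at most $1$ on every set independent in $\mathcal M/H_{j,i}$. If $\mu_{j,i}\ge0$, there is a set $B_{j,i}$ independent in $\mathcal M/H_{j,i}$ on which $\{x:f_j(x)\ge\mu_{j,i}\}$ has mass $\Lambda_{j,i}>1$. In that case draw an outcome $y_{j,i}$ from
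$$\{x\in B_{j,i}\times O:f_j(x)\ge\mu_{j,i}\}$$
with probabilities $p(x)/\Lambda_{j,i}$, independently of everything else.

Weight each item of $B_{j,i}$ by the probability that it is the item of $y_{j,i}$. Let $B_{j,i}(Z)$ be a maximum-weight subset of $B_{j,i}$ that is independent in $\mathcal M/Z$. Its weight is $\int_0^\infty\mathrm{rk}(B^\theta\mid Z)\,d\theta$, where $B^\theta$ consists of the items of weight at least $\theta$. Say that $y_{j,i}$ is *accepted* if its item lies in $B_{j,i}(Z_{j-1})$. Apply (3) to each $B^\theta$, and use $\mathrm{rk}(B^\theta\mid Z)\ge\mathrm{rk}(B^\theta\mid H_{j,i}\cup Z)$. This gives
$$\Pr[y_{j,i}\text{ is not accepted}]\le2^{-i}.\tag{4}$$

*Decision.* Let $i_j$ be the least $i$ such that the item of $x_j$ is spanned by $H_{j,i}$ or $f_j(x_j)>\mu_{j,i}$. It depends only on $S$. It is finite: by (3) applied to singletons, an item that lies in $Z_0$ with probability more than $2^{-i}$ is spanned by $H_{j,i}$.

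If $i_j\ge2$, then $0\le f_j(x_j)\le\mu_{j,i_j-1}$. So $y_j=y_{j,i_j-1}$ is defined, and $f_j(y_j)\ge f_j(x_j)$. If $i_j\ge2$ and $y_j$ is accepted, put $j$ in $J$ and obtain $Z_j$ by adding the item of $y_j$ to $Z_{j-1}$. Otherwise $j\notin J$ and $Z_j=Z_{j-1}$.

*The function $w$.* Call an outcome $x$ *$i$-high* if its item is spanned by $H_{m,i}$ or $f_j(x)>\mu_{j,i}$ for some $j$. Let $w(x)=5^{-i}$ for the least such $i$, and $w(x)=0$ if there is none.

Any independent set $A$ becomes independent in $\mathcal M/H_{m,i}$ after at most $|H_{m,i}|$ items are deleted. What remains has no item spanned by $H_{m,i}$ and is independent in every $\mathcal M/H_{j,i}$. So the $i$-high outcomes have mass at most $2^{i+1}m+m$ on $A$. Since $\sum_{i\ge1}5^{-i}(2^{i+1}+1)<2$, the function $w$ is light.

*Proof of (i).* The outcome $x_j$ is $i_j$-high, so $w(X_J)\ge5^{-\sum_{j\notin J}i_j}$. By (4), $\Pr[j\notin J,\ i_j=i]\le2^{1-i}$; for $i=1$ this bound is trivial. Hence
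$$\mathbb E\sum_{j\notin J}i_j\le m\sum_{i\ge1}i\,2^{1-i}=4m,$$
and Jensen's inequality gives (i).

*Proof of (ii).* Fix $S$ and a value $J$ with $Q(J\mid S)>0$. This value occurs only if, for each $j\in J$, the item of $y_j$ lies in $B_{j,i_j-1}(Z)$, where $Z$ consists of $Z_0$ and the items of the $y_{j'}$ with $j'\in J$ and $j'<j$.

Start from $X_J$ and apply (2) once for each $j\in J$, in increasing order. Use the set $A=B_{j,i_j-1}(Z)$, with weight $1/\Lambda_{j,i_j-1}$ on the possible values of $y_j$ and weight $0$ elsewhere. Each application is legitimate, because $Z$ contains all items of the current set of outcomes and $|X_J|+|J|\le m$.

The result is $\gamma^{|J|}$ times a sum over the accepted sequences $(y_j)_{j\in J}$. Each term is the probability of the sequence times the value of $V_{|X_J|+|J|}$ at $X_J\cup\{y_j:j\in J\}$. This value is at least $\varphi(S)$, since $f_j(y_j)\ge f_j(x_j)$. The probabilities sum to at least $Q(J\mid S)$. $\Box$

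*Proof of Theorem 2:* Let $\overline U=\mathbb E[(1+R(S))\varphi(S)]$. By Lemma 3, $\overline U\ge\mathrm{OPT}$, and we may assume $\overline U>0$. Apply Lemma 6 to the distribution $Q$ that has density $(1+R(S))\varphi(S)/\overline U$ with respect to the law of $S$. Parts (i) and (ii) give
$$5^{-4m}\,\overline U\le\mathbb E\Big[(1+R(S))\sum_J\varphi(S)\,Q(J\mid S)\,w(X_J)\Big]\le\mathbb E\Big[(1+R(S))\sum_J\gamma^{-|J|}\,w(X_J)V_{|X_J|}(X_J)\Big].$$
Each $X\subseteq S$ equals $X_J$ for at most $2^m$ sets $J$, and these satisfy $|J|\le m-|X|$. Lemma 5 now yields
$$5^{-4m}\,\mathrm{OPT}\le2^m(m+1)^2(D+m+1)(16m)^m\,V_0 .$$
The procedure of Lemma 3 succeeds with probability at least $1/2$, and then $\sigma$ earns at least $V_0/2$ by Lemma 4. This proves the ratio. The dynamic program has at most $(m+1)(n|O|+1)^m$ states, and each takes polynomial time. $\Box$

## 5. Hardness of Approximation

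We next show that the dependence on $m$ in Theorem 2 is essentially optimal. We use a theorem of Chan [18] in the following form. There is $c>0$ such that, for all sufficiently large fixed $\Delta$, no randomized polynomial-time algorithm approximates the independence number of graphs of maximum degree $\Delta$ within a factor $c\Delta/\log^4\Delta$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Theorem 3.** *There is an absolute constant $C'$ such that the following holds for every sufficiently large fixed $m$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time adaptive policy has approximation ratio $(C'\log^5m/m)^m$. This holds even for $u=\min$, additive rewards and partition matroids.*

*Proof:* Let $\Delta$ be the largest power of two not exceeding $m/\log_2m$, and put $L=m-\Delta$. Consider a graph with vertex set $V$, maximum degree at most $\Delta$ and independence number $\alpha|V|$. Then $\alpha\ge1/(\Delta+1)$. We construct a tree system and a partition matroid such that
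$$\alpha^L\le\max_{\pi\text{ feasible}}s(\pi)\le2(6\alpha)^L.\tag{5}$$
The tree makes the policy solve the independent set problem $L$ times in succession, with the same $\Delta$ rewards checking all $L$ solutions.

*Construction.* Let $\delta=(\Delta+1)^{-L-1}/(2L)$. Obtain $V'$ from $V$ by adding $\Delta$ dummy vertices. For $v\in V$, let $\Gamma(v)$ be its neighborhood, padded with dummies to size $\Delta$. Put $\Sigma_{L+1}=[\Delta]$. For $\ell=L,\dots,1$, put $\Sigma_\ell=V'\times[q_\ell]$, where $q_\ell$ is the least power of two that is at least $\max\{|\Sigma_{\ell+1}|,|V'|/\delta^3\}$.

For $v\in V$, define a family $\mathcal G_{\ell,v}$ of injections $\Sigma_{\ell+1}\to\Gamma(v)\times[q_\ell]$. For $\ell=L$, take all injections. For $\ell<L$, identify the target with a finite field, identify $\Sigma_{\ell+1}$ with a subset of it, and take all non-constant affine maps. A random affine map of this kind sends two distinct points to a uniformly random pair of distinct points. The size of $\mathcal G_{\ell,v}$ does not depend on $v$.

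The elements of $\Sigma_1$ are *slots*. Each item occupies one slot, and the matroid allows one item per slot. Put $k=|\Sigma_1|$ and $N=2k(\Delta+1)^L$.

The tree has levels $1,\dots,L+1$. A node of level $\ell$ carries an injection $\iota:\Sigma_\ell\to\Sigma_1$, which is the identity at the root. For $\ell\le L$, the *pools* of the node are the sets $\iota(\{v\}\times[q_\ell])$, $v\in V'$. Children and items are as follows.

- A node of level $\ell\le L$ has a child $(v,g,z)$ for each $v\in V$, $g\in\mathcal G_{\ell,v}$ and twin index $z\in[N]$. The child carries $\iota\circ g$.
- The same node has an item for each $(v,a)\in V\times[q_\ell]$, which occupies slot $\iota(v,a)$. The signals of this item have type $\ell$ and name the children whose first coordinate is $v$.
- A leaf $\omega$ has an item for each $i\in[\Delta]$, which occupies slot $\iota(i)$ and has the signal $(L+i,\{\omega\})$.

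For fixed $m$ the system has polynomial size. A uniformly random certificate is generated by choosing, at each internal node of its path, a uniformly random item of the node and a uniformly random signal of that item.

*Lower bound in (5).* Let $I$ be a maximum independent set of the graph. At the deepest known node, pick all items $(v,a)$ with $v\in I$. This finds the signal with probability $\alpha$. If it does, all slots of the named child lie in pools of vertices outside $I$, so they are still free. At a leaf, pick all $\Delta$ items. This policy is feasible and has $s(\pi)=\alpha^L$.

*Upper bound in (5).* By Lemma 2, at an additive cost of $k/N$, we may consider a deterministic orderly policy. We may also assume that it picks only items of the deepest known node, since the remaining items of its ancestors are known to be null. Put $\beta=\min\{1,6\alpha\}$. We prove the following claim by downward induction on $\ell\le L$.

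*Suppose that a node of level $\ell$ has just become known, and that each of its pools has at most a fraction $\rho\le1$ of its slots free. Then the conditional probability of catching the certificate is at most*
$$\beta^{L-\ell+1}\rho^\Delta+(L-\ell)(\Delta+1)\delta.\tag{6}$$

Write $q=q_\ell$. The policy tries a fixed sequence of items $(v_1,a_1),(v_2,a_2),\dots$ until it finds the signal. Each of them carries the signal with probability $1/(q|V|)$. Let $y_i$ be $1/q$ times the number of $i'<i$ with $v_{i'}\in\Gamma(v_i)$. After the $i$-th try, let $\rho_i$ be the fraction of free slots in the union of the pools of $\Gamma(v_i)$. Then $\rho_i\le\rho-y_i/\Delta\le\rho(1-y_i/\Delta)$, so
$$\rho_i^\Delta\le\rho^\Delta e^{-y_i}.$$

Suppose that the $i$-th try finds the signal. The map $g$ is then uniform in its family. If $\ell=L$, all $\Delta$ slots of the leaf are free with probability at most $\rho_i^\Delta$. If $\ell<L$, the free fraction of each pool of the child has mean $\rho_i$ and variance at most $1/q_{\ell+1}$. By Chebyshev's inequality and a union bound, all these fractions are at most $\min\{1,\rho_i+\delta\}$, except with probability $\delta$. Note that $\min\{1,\rho_i+\delta\}^\Delta\le\rho_i^\Delta+\Delta\delta$. In both cases, using the induction hypothesis when $\ell<L$, the probability of success is at most
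$$\beta^{L-\ell}\rho_i^\Delta+(L-\ell)(\Delta+1)\delta .$$

To obtain (6), it remains to show that $\sum_ie^{-y_i}\le\beta q|V|$. The bound $q|V|$ is trivial. For the other bound, mark each try independently with probability $1-e^{-1/q}\ge1/(2q)$. Retain a marked try $i$ if no earlier marked try has its vertex in $\Gamma(v_i)\cup\{v_i\}$. Try $i$ is retained with probability at least $e^{-y_i-1}/(2q)$. The vertices of retained tries are distinct and pairwise non-adjacent, so there are at most $\alpha|V|$ of them. Hence $\sum_ie^{-y_i}\le2e\,\alpha q|V|\le6\alpha q|V|$, and the claim follows.

Apply (6) at the root with $\rho=1$. Since $L(\Delta+1)\delta+k/N=(\Delta+1)^{-L}\le\alpha^L$, we obtain (5).

*The reduction.* Apply Lemma 1 with a sufficiently small constant error. A polynomial-time policy with constant ratio $\theta$ then satisfies
$$\theta\alpha^L/2\le s(\pi)\le2(6\alpha)^L .$$
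For fixed $m$, the left side is bounded below by a positive constant. So we can estimate $s(\pi)$ within a factor of $2$ by running the policy on random certificates. Taking $L$-th roots approximates $\alpha$ within a factor $O(\theta^{-1/L})$. Chan's theorem therefore gives
$$\theta\le\big(O(\log^4\Delta)/\Delta\big)^L\le\big(O(\log^5m)/m\big)^L .$$
Finally, $m^{-L}=m^{\Delta}m^{-m}\le2^mm^{-m}$, which proves the theorem. $\Box$

## 6. Two Extensions

### 6.1 Nearly Submodular Reward Functions

Following [3], a monotone reward $f_j$ is *$\epsilon$-nearly submodular*, for $\epsilon\in(0,1]$, if $\epsilon g_j\le f_j\le g_j/\epsilon$ for some submodular $g_j$.

**Corollary 1.** *For $\epsilon$-nearly submodular rewards, some feasible $m$-batch policy has utility at least $\epsilon^2(Cm)^{-m}\,\mathrm{OPT}$. For fixed $m$, it runs in polynomial time given oracles for the $g_j$.*

*Proof:* The function $\bar g_j(S)=\min_{S'\supseteq S}g_j(S')$ is monotone and submodular, and it can be evaluated by submodular minimization. Since $f_j$ is monotone, $\epsilon\bar g_j\le f_j\le\bar g_j/\epsilon$. Therefore $\epsilon\,u(\bar g(S))\le u(f(S))\le u(\bar g(S))/\epsilon$ for all $S$. Apply Theorem 2 to $\bar g$. $\Box$

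### 6.2 Unions of Independent Sets

As in the deterministic bicriteria results of [1, 2], relaxing the constraint gives near-optimal utility.

**Corollary 2.** *Suppose that the rewards are submodular and $u$ is concave, as it is for the minimum. For $\delta\in(0,1)$, put $\ell=\lceil(Cm)^m\ln(1/\delta)\rceil$. For fixed $m$, a polynomial-time policy with $m\ell$ batches picks a union of $\ell$ independent sets and has utility at least $(1-\delta)\,\mathrm{OPT}$.*

*Proof:* Suppose that the outcomes $S$ have been observed, and fix the states of their items. Apply Theorem 2 to the rewards $f_j(S\cup\cdot)-f_j(S)$ and the concave welfare function $z\mapsto u(f(S)+z)-u(f(S))$. The policy $\pi^*$ is feasible for this instance, and its value there, averaged over $S$, is at least $\mathrm{OPT}-\mathbb E[u(f(S))]$. So each application closes at least a $(Cm)^{-m}$ fraction of the remaining gap. Repeat $\ell$ times. $\Box$

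## 7. Conclusion

For the ex-ante robust objective, one batch gives a constant fraction of the optimum. For the ex-post objective under a matroid constraint, exactly $m$ batches are needed, and the best polynomial-time ratio is $m^{-(1\pm o(1))m}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The constant $C$ is large and has not been optimized. Our lower bounds use values and probabilities with polynomial bit length but exponential range, and Theorem 3 uses a partition matroid. We leave open whether better ratios are possible for rewards of bounded range or under a cardinality constraint.
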